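# Counting the Transitions of Nonanticipative Reverse-Waterfilling for Vector-Valued Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the asymptotic nonanticipative rate distortion function (NRDF) of an $\mathbb R^p$-valued Gauss–Markov source with nonsingular noise covariance, under mean-squared error (MSE) distortion. Its optimal test channel uses $r(D)\le p$ parallel Gaussian channels, called the active dimensions. Their number is also the number of scalar quantizers in the zero-delay code built on this channel. In classical reverse-waterfilling, the number of active dimensions changes at most $p$ times as the distortion $D$ varies. We show that for the NRDF the largest number of changes, over all sources of dimension $p$, is $2^{p^{2-o(1)}}$. More precisely, it lies between $2^{\lfloor (p-1)/7\rfloor}$ and $2^{15p^2}$ for every $p$, and it is at least $2^{p^2\exp(-6\sqrt{\ln p})}$ for all large $p$. The lower bounds come from specially tuned moving-average sources at low rates. They rest on an embedding of parametric semidefinite programs into the NRDF, and on Behrend's sphere construction, which lets one matrix inequality carry out almost $p^2$ successive squarings.

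## I. Introduction

The rate distortion function of a Gaussian vector is computed by reverse-waterfilling [2]. A principal component is described when its variance exceeds the water level. As the distortion grows, the components are dropped in turn, so their number changes at most $p$ times.

When a source with memory must be reproduced without delay, the corresponding quantity is the NRDF of Gorbunov and Pinsker [3]. Stavrou, Østergaard and Charalambous in [1] realized its optimal test channel, for a vector Gauss–Markov source, by a Kalman filter in feedback around $r(D)$ parallel Gaussian channels. Replacing these channels by dithered quantizers, they obtained zero-delay codes within about $0.254\,r(D)+1$ bits of the NRDF. They interpret the choice of active dimensions as a reverse-waterfilling, and note that a lattice quantizer has to be matched to their number. Each change of $r(D)$ therefore changes both the coder and its guarantee. We ask how many such changes one source can have.

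Several works have sought a reverse-waterfilling description of the NRDF. Tatikonda *et al.* in [4] proposed one, which was later shown to be suboptimal [5]. Tanaka *et al.* in [6] gave a semidefinite representation valid in general. Stavrou *et al.* in [7] used a matrix Riccati equation, and Stavrou and Skoglund in [8] obtained an optimal algorithm under commutativity assumptions. In the related control problem, Tanaka *et al.* in [9] observed numerically that the rank of the optimal sensor drops as the cost constraint is relaxed. Fox and Tishby in [10] described similar phase transitions for memoryless controllers. We know of no published bound on the number of transitions for a general source.

Let $\mathcal N(p)$ be the largest number of transitions of a $p$-dimensional source with nonsingular noise covariance. We obtain the following results.

1. The upper bound $\mathcal N(p)\le 2^{15p^2}$.
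2. A realization theorem, which turns a parametric semidefinite least-squares problem into the low-rate part of the NRDF of a stable source.
3. The lower bound $\mathcal N(p)\ge 2^{\lfloor (p-1)/7\rfloor}$ for every $p$.
4. The lower bound $\log_2\mathcal N(p)\ge p^2e^{-6\sqrt{\ln p}}$ for large $p$. This is the main result. Together with the upper bound it gives $\mathcal N(p)=2^{p^{2-o(1)}}$.

Exponentially long solution paths are known for parametric linear programs [11], support vector machines [12] and the Lasso [13]. Our third result uses the same idea of doubling the path at each stage. In those problems the length of the path is limited by the number of possible active sets. The fourth result exceeds $C^p$ for every constant $C$, so it needs another mechanism. We combine two known tools: repeated squaring by semidefinite constraints (see [14]), and the use of Behrend's spheres [15] to isolate individual products, as in [16], [17]. The upper bound is an application of Milnor's theorem [18]. Real algebraic geometry was used in [19] to show that parametric semidefinite programs have finitely many transition points.

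Section II states the problem, and Section III proves the upper bound. Section IV gives the realization theorem, from which Section V derives the lower bounds. Section VI contains examples, and Section VII concludes. The longer proofs are in the appendices.

**Notation.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. For a subspace $U$, $\mathbb S(U)$ is the set of symmetric matrices with range in $U$, $\mathbb S_+(U)$ is its positive semidefinite part, and $P_U$ is the orthogonal projector onto $U$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\circ$ is the entrywise product. We write $|\cdot|$ for the determinant of a matrix, the Euclidean norm of a vector and the size of a set. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $x^\pm=\max\{\pm x,0\}$.

## II. Problem Statement

Consider the $\mathbb R^p$-valued source
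$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf w_t,\qquad V\triangleq BB^\top\succ0,\tag{1}$$
where $\mathbf w_t$ is i.i.d. standard Gaussian. For a matrix $\Pi$ we always write $\Lambda=A\Pi A^\top+V$. Our starting point is the characterization of the asymptotic NRDF in [1, Theorem 3] and [6]:
$$R^{\rm na}(D)=\min\Big\{\tfrac12\log\frac{|\Lambda|}{|\Pi|}\;:\;0\prec\Pi\preceq\Lambda,\ \operatorname{tr}(W\Pi)\le D\Big\},\qquad D>0.\tag{2}$$
The minimizer is unique by Lemma 1 below. The number of active dimensions in [1, Theorem 4] is
$$r(D)=\operatorname{rank}(I-\Pi\Lambda^{-1})=\operatorname{rank}(\Lambda-\Pi).$$

MSE distortion is the case $W=I$. We allow any $W\succ0$ for convenience. The change of coordinates $\mathbf x\mapsto W^{1/2}\mathbf x$ restores $W=I$ without changing $R^{\rm na}$ or $r$.

**Problem 1** (Number of transitions). A source *has at least $K$ transitions* if there are $0<D_0<\dots<D_K$ with $r(D_{j-1})\ne r(D_j)$ for all $j$. Determine the supremum $\mathcal N(p)$ of such $K$ over all sources (1) of dimension $p$.

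We first collect the standard facts about (2). Put $f(\Pi)=\ln|\Lambda|-\ln|\Pi|$.

**Lemma 1** (Optimality conditions).

(1) The function $f$ is strictly convex on $\Pi\succ0$, and (2) has a unique minimizer. A feasible $\Pi$ is the minimizer if and only if there are $\beta\ge0$ and $\Omega\succeq0$ such that $\beta(D-\operatorname{tr}(W\Pi))=0$ and
$$\Pi^{-1}-A^\top\Lambda^{-1}A=\beta W+\Omega-A^\top\Omega A,\qquad \Omega(\Lambda-\Pi)=0.\tag{3}$$

(2) For $\beta>0$, the function $f(\Pi)+\beta\operatorname{tr}(W\Pi)$ has a unique minimizer $\Pi_\beta$ on $0\prec\Pi\preceq\Lambda$, characterized by (3). It is continuous in $\beta$ and solves (2) at $D(\beta)=\operatorname{tr}(W\Pi_\beta)$. The function $D(\beta)$ is nonincreasing.

*Proof.* Let $S=A^\top\Lambda^{-1}A$. Since $A\Pi A^\top\prec\Lambda$, we have $0\preceq S\prec\Pi^{-1}$. The second derivative of $f$ along a symmetric $\Delta\neq0$ is therefore
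$$\operatorname{tr}(\Pi^{-1}\Delta\Pi^{-1}\Delta)-\operatorname{tr}(S\Delta S\Delta)>0.$$
On the feasible set, $f\ge\max\{0,\ln|V|-\ln|\Pi|\}$. Hence both problems have compact sublevel sets, locally uniformly in $\beta$. This gives existence, uniqueness and continuity.

A small multiple of $I$ is strictly feasible, so the Karush–Kuhn–Tucker conditions, which are the ones stated, are necessary and sufficient. Finally, adding the optimality inequalities for $\beta$ and $\beta'$ gives $(\beta-\beta')(D(\beta)-D(\beta'))\le0$. ∎

## III. Upper Bound on Problem 1

We use the following consequence of [18, Theorem 2]. A subset of $\mathbb R^m$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components.

**Theorem 1** (Upper bound). For every $p\ge1$,
$$\mathcal N(p)\le 36\,p\,3^{6p^2}\le2^{15p^2}.$$

*Proof.* Fix a source and $0\le k<p$. By Lemma 1, $r(D)\le k$ if and only if the equations
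$$\begin{gathered}
\Pi=J_1J_1^\top,\quad \Pi\Pi'=I,\quad\Lambda\Lambda'=I,\quad\Lambda-\Pi=J_2J_2^\top,\quad J_3^\top J_2=0,\\
\Pi'-A^\top\Lambda'A=b^2W+J_3J_3^\top-A^\top J_3J_3^\top A,\quad D-\operatorname{tr}(W\Pi)=c^2,\quad bc=0
\end{gathered}$$
have a real solution. Here $J_2$ is $p\times k$, the matrices $\Pi,\Pi',\Lambda',J_1,J_3$ are $p\times p$, and $b,c$ are scalars.

Counting $D$, there are at most $6p^2+3$ variables, and all degrees are at most two. Projecting the solution set onto the $D$-axis shows that $\{D:r(D)\le k\}$ is a union of at most $18\cdot3^{6p^2}$ intervals or points. Its indicator changes at most twice that often. Every transition changes the indicator for at least one of the $p$ values of $k$. ∎

## IV. Realization of Semidefinite Least Squares by a Gauss–Markov Source

Both lower bounds pass through the following auxiliary problem.

**Problem 2** (Parametric semidefinite least squares). Given subspaces $U_1,\dots,U_T\subseteq\mathbb R^N$, matrices $Q_u\in\mathbb S^N$ and a parameter $\tau\in\mathbb R$, minimize
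$$\Psi_\tau(X)=\frac12\Big\|\sum_{u=1}^TX_u-\tau I\Big\|^2+\sum_{u=1}^T\langle Q_u,X_u\rangle\qquad\text{over }X_u\in\mathbb S_+(U_u).\tag{4}$$

Minimizers exist, because $\|\sum_uX_u\|^2\ge\sum_u\|X_u\|^2$ for positive semidefinite matrices.

One index $\star$ is designated the *probe*, and $U_\star$ is required to be a line, spanned by a unit vector $e$. We use the following terms.

- The probe is *on* at $\tau$ if every minimizer has $X_\star\neq0$.
- The probe is *off* at $\tau$ if every minimizer satisfies $e^\top(\sum_uX_u-\tau I+Q_\star)e>0$. This says that the partial derivative of $\Psi_\tau$ in the probe variable is positive.
- The instance *switches $K$ times* if the probe is alternately on and off at some $\tau_0<\dots<\tau_K$.

For a coordinate $i$ of $\mathbb R^N$, let $\mathcal T_i$ be the smallest interval of indices that contains every $u$ with $U_u\not\perp e_i$. The *size* of the instance is $\sum_i|\mathcal T_i|$. It is at most $TN$.

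**Theorem 2** (Realization). Suppose an instance of Problem 2 has size at most $p$ and switches $K$ times. Then there is a source (1) of dimension $p$, with $A^T=0$ for the integer $T$ in (4), that has at least $K$ transitions.

*Proof.* See Appendix A. ∎

The source is a white vector travelling down a slightly noisy delay line with $T$ taps. The distortion weight makes it worthwhile to describe tap $u$ only in directions close to $U_u$. At low rate, the log-determinants in (2) are close to their quadratic expansions, and (2) reduces to (4).

## V. Lower Bounds on Problem 1 via Problem 2

### A. Scalar Variables

When every $U_u$ is a line, (4) is a quadratic program over the nonnegative orthant. Three additional variables, which add seven to the size, are enough to double the number of switches.

**Theorem 3** (Exponential lower bound). For every $p\ge1$,
$$\mathcal N(p)\ge2^{\lfloor(p-1)/7\rfloor}.$$

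*Proof.* See Appendix B. ∎

### B. Matrix Variables

To go further we let individual entries of a matrix variable do the doubling. There are quadratically many entries, so we cannot afford a separate subspace for each linear constraint on them. The constraints must be written as a few matrix equations.

A linear map between matrix spaces has *length at most $k$* if it has the form $X\mapsto\sum_{\alpha=1}^kL_\alpha XR_\alpha^\top$. Extracting a block has length one. The map $X\mapsto H\circ X$ has length at most $\operatorname{rank}(H)$.

Consider the semidefinite program
$$\text{minimize }\sum_{u=1}^4\operatorname{tr}X_u\quad\text{subject to}\quad X_u\succeq0,\quad\sum_{u=1}^4\mathcal L_u(X_u)=C_0+\tau C_1.\tag{5}$$
Here $C_0,C_1\in\mathbb R^{n\times n}$, the variables $X_1,X_2$ are scalars with $\mathcal L_2=-\mathcal L_1$, and $X_3,X_4$ have order at most $n$. We say that (5) *alternates $K$ times* if it is feasible at some $\tau_0<\dots<\tau_K$ and every minimizer at $\tau_j$ satisfies $(-1)^j(X_1-X_2)>0$.

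**Lemma 2** (From matrix equations to least squares). Let $k\ge2$. Suppose (5) alternates $K$ times and each $\mathcal L_u$ has length at most $k-1$. Then some instance of Problem 2 with $N=2kn$ and $T=k^2+5$ switches $K$ times.

*Proof.* See Appendix C. ∎

**Lemma 3** (Many squarings in one matrix inequality). For all integers $s\ge1$ and $M\ge2$, there is a program (5) with $n=6(3M)^s$ and lengths at most $2s+6$ that alternates $2^\ell$ times, where $\ell\ge M^{2s-2}/s$.

*Proof.* See Appendix D. ∎

The idea of Lemma 3 is as follows. Index the rows and columns of a matrix $F$ by lattice points, and require $F_{ic}=0$ unless $|i-c|^2=\rho$. This constraint has length at most $s+2$. Two spheres of radius $\sqrt\rho$ whose centres are $2\sqrt\rho$ apart meet in one point, so many entries of $FF^\top$ are single products. We feed these entries back into $F$, which iterates the map $x\mapsto2x^2-1$ up to scaling.

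We can now prove the main result.

**Theorem 4** (Superexponential lower bound). Let $s\ge1$ and $M\ge2$ be integers, and let $p\ge10^4s^3(3M)^s$. Then
$$\log_2\mathcal N(p)\ge M^{2s-2}/s.$$

*Proof.* Apply Lemmas 3 and 2 with $k=2s+7\le9s$. The resulting instance has size at most
$$TN=12k(k^2+5)(3M)^s\le12\cdot9\cdot86\,s^3(3M)^s\le p.$$
Theorem 2 completes the proof. ∎

**Corollary 1** (Growth of $\mathcal N$). For all sufficiently large $p$,
$$p^2e^{-6\sqrt{\ln p}}\le\log_2\mathcal N(p)\le15p^2.$$
The lower bound holds already for moving-average sources of order $O(\ln p)$.

*Proof.* Take $s=\lceil\sqrt{\ln p}\rceil$, $\mu=\frac13(10^{-4}s^{-3}p)^{1/s}$ and $M=\lfloor\mu\rfloor$. For large $p$ we have $M\ge\max\{2,\mu/2\}$, and Theorem 4 applies. Since $M^2\le p^{2/s}\le e^{2\sqrt{\ln p}}$,
$$\frac{M^{2s-2}}s\ge\frac{p^2\,6^{-2s}\,e^{-2\sqrt{\ln p}}}{10^8s^7}.$$
This is eventually at least $p^2e^{-6\sqrt{\ln p}}$, because $2+2\ln6<6$. The matrix $A$ is nilpotent of index at most $(2s+7)^2+5=O(\ln p)$. The upper bound is Theorem 1. ∎

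**Remark 1** (Comparison with active-set descriptions). Suppose the solution of (2) were described by $p$ modes, with each set of active modes occurring on a single interval of distortions. There would then be fewer than $2^p$ transitions. Corollary 1 rules out such a description for general sources in large dimension, even if the modes are allowed to rotate with $D$. For comparison, a Lasso path in $p$ variables has at most $(3^p+1)/2$ pieces [13].

## VI. Examples

**Example 1** (Parallel source). Let $A=\operatorname{diag}(a_i)$, $V=\operatorname{diag}(v_i)$ and $W=I$. Conditions (3) decouple. Component $i$ is inactive exactly when $|a_i|<1$ and $\beta\le(1-a_i^2)^2/v_i$. There are at most $p$ transitions, as in the classical case.

**Example 2** (An $\mathbb R^3$-valued stable source). This example shows the classical count being exceeded with moderate parameters. Let $a=(0.7,0.7)^\top$ and
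$$A=\begin{pmatrix}0&a\\a^\top&0\end{pmatrix},\qquad V=W=\begin{pmatrix}V_1&0\\0&0.257\end{pmatrix},\qquad V_1=\begin{pmatrix}0.9345&-0.4655\\-0.4655&0.2345\end{pmatrix}.$$
Let $\varphi(x)=\min\{x,1/x\}$ act on eigenvalues. Suppose $\Sigma\succ0$ solves $\Sigma=bV+A\varphi(\Sigma)A$ with $b>0$. Then (3) holds with
$$\beta=b^2,\qquad\Pi=\varphi(\Sigma)/b,\qquad\Lambda=\Sigma/b,\qquad\Omega=b(\Sigma^{-1}-\varphi(\Sigma)).$$
So $r$ is the number of eigenvalues of $\Sigma$ above one. For $\Sigma=\operatorname{diag}(\Sigma_1,\lambda)$, the equation becomes
$$\Sigma_1=bV_1+aa^\top/\lambda,\qquad\lambda=\chi(\lambda)\triangleq0.257\,b+a^\top\varphi(\Sigma_1)a.$$

- For $b=1$, the matrix $\Sigma=\operatorname{diag}(1.4,0.7,0.95)$ is a solution. Thus $r=1$, at $D\approx1.08$.
- For $b=0.4$, we have $\chi(1)\approx1.0038$ and $\chi(1.02)\approx1.0179$, so there is a fixed point in $(1,1.02)$. On this interval the eigenvalues of $\Sigma_1$ decrease from about $(1.058,0.389)$ to $(1.040,0.388)$. Thus $r=2$, at $D\approx2.21$.
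- For $b=1/8$ and $\lambda\ge1$, we have $\Sigma_1\preceq V_1/8+aa^\top\prec I$. Hence $\chi(\lambda)=0.0467025+0.9604/\lambda$, whose fixed point exceeds one. Thus $r=1$, at $D\approx4.34$.

For small $D$ we have $\Pi\prec V$, so $r=3$. For large $D$, stability gives $r=0$. Hence $r$ takes the values $3,1,2,1,0$ in this order, and there are at least four transitions.

**Discussion of the results.** Theorems 3 and 4 are worst-case statements. Their sources are finely tuned, and the transitions they guarantee lie in a narrow range of distortions where the rate is small. Theorem 4 overtakes Theorem 3 only for very large $p$. Evaluating (2) at one distortion remains a convex problem. What can be superexponentially long is the list of intervals on which the coder of [1] has a fixed number of quantizers.

## VII. Conclusions and Future Directions

*Conclusions.* For Gauss–Markov sources of dimension $p$ with nonsingular noise, the number of active dimensions of the NRDF can change $2^{p^{2-o(1)}}$ times, and never more than $2^{15p^2}$ times. Classical reverse-waterfilling has at most $p$ changes.

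*Future directions.* We have not determined whether $\log\mathcal N(p)$ is of order exactly $p^2$. The loss in our lower bound comes from Behrend's construction. It would also be useful to bound the number of transitions for random or well-conditioned sources.

## Appendix A: Proof of Theorem 2

*Step 1: the source.* Let $\mathcal X_u=\operatorname{span}\{e_i:u\in\mathcal T_i\}$, so that $U_u\subseteq\mathcal X_u$. The state space is the external direct sum of $\mathcal X_1,\dots,\mathcal X_T$. Its dimension is the size of the instance.

For small $\epsilon>0$ put $\eta=\sqrt\epsilon$ and $\gamma=\sqrt{1-2\eta}$. Let $A$ map $\mathcal X_u$ to $\mathcal X_{u+1}$ by $\gamma$ times the orthogonal projection, and map $\mathcal X_T$ to zero. Each $\mathcal T_i$ is an interval. Therefore, for $v<u$, the power $A^{u-v}$ maps $\mathcal X_v$ to $\mathcal X_u$ by $\gamma^{u-v}$ times the orthogonal projection.

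Let $\Theta$ be block diagonal, with block $u$ equal to the compression to $\mathcal X_u$ of $I-\epsilon Q_u-\eta(I-P_{U_u})$. Define
$$V=I-AA^\top,\qquad W=\Theta-A^\top\Theta A.$$
Then $V\succeq2\eta I$ and $W\succeq(\eta-2\epsilon\max_u\|Q_u\|)I$. Both are positive definite for small $\epsilon$.

*Step 2: a change of variable.* Put $Z=\Lambda-\Pi$ and $\mathcal A Z=\sum_{k=1}^{T-1}A^kZ(A^k)^\top$. Solving $\Pi-A\Pi A^\top=V-Z$ gives
$$\Pi=I-Z-\mathcal AZ,\qquad\Lambda=I-\mathcal AZ,\qquad\operatorname{tr}(W\Pi)=\langle\Theta,V-Z\rangle.$$
Thus $\Pi_\beta$ corresponds to the minimizer, over $Z\succeq0$ with $\Pi\succ0$, of the strictly convex function
$$\phi(Z)=\ln|I-\mathcal AZ|-\ln|I-Z-\mathcal AZ|-\beta\langle\Theta,Z\rangle.$$
Its gradient is $G=\Pi^{-1}+\mathcal A^*(\Pi^{-1}-\Lambda^{-1})-\beta\Theta$, where $\mathcal A^*$ is the adjoint of $\mathcal A$. The optimality conditions are $G\succeq0$ and $GZ=0$.

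If $Z$ is block diagonal, so is $G$. The minimizer among block-diagonal matrices therefore satisfies these conditions and is the global minimizer. We regard its blocks $Z_u$ as elements of $\mathbb S(\mathcal X_u)\subseteq\mathbb S^N$.

*Step 3: the limit.* For block-diagonal $Z$, Taylor expansion gives, uniformly in $\gamma$,
$$\phi(Z)=\langle I-\beta\Theta,Z\rangle+\frac12\sum_{u,v}\gamma^{2|u-v|}\langle Z_u,Z_v\rangle+O(\|Z\|^3).$$
Fix $\tau\in\{\tau_0,\dots,\tau_K\}$, and set $\beta=1+\epsilon\tau$ and $Z=\epsilon X$. Block $u$ of $I-\beta\Theta$ is the compression of $\epsilon(\beta Q_u-\tau I)+\beta\eta(I-P_{U_u})$. Hence, uniformly on bounded sets as $\epsilon\to0$,
$$\epsilon^{-2}\phi(\epsilon X)=\Psi_\tau(X)-\Psi_\tau(0)+\frac\beta{\sqrt\epsilon}\sum_u\langle I-P_{U_u},X_u\rangle+o(1).\tag{6}$$

The sum in (6) is nonnegative for $X\succeq0$. Also, $\Psi_\tau(X)\ge\Psi_\tau(0)+1$ for all $X\succeq0$ on a sufficiently large sphere. By convexity, the minimizers $X^\epsilon$ lie inside that sphere for small $\epsilon$.

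Now compare $X^\epsilon$ in (6) with a minimizer of (4), at which the sum vanishes. This shows that the sum tends to zero at $X^\epsilon$, and that $\limsup\Psi_\tau(X^\epsilon)$ is at most the minimum of (4). So every limit point of $X^\epsilon$ is feasible and optimal for (4).

If the probe is on at $\tau$, it follows that $Z_\star\ne0$ for all small $\epsilon$.

Suppose the probe is off. Expanding the gradient shows that $G_\star/\epsilon$ is the compression to $\mathcal X_\star$ of
$$\Big(\sum_uX^\epsilon_u-\tau I+Q_\star+o(1)\Big)+\frac\beta{\sqrt\epsilon}(I-ee^\top).$$
The first term is bounded, and its quadratic form at $e$ stays above a positive constant. Hence $G_\star\succ0$ for small $\epsilon$, which forces $Z_\star=0$.

*Step 4: counting.* Fix $\epsilon$ small enough for all $j$, and such that $\beta_j=1+\epsilon\tau_j\in(0,2)$. By Step 3, $\operatorname{rank}Z_\star$ is not constant on any interval $[\beta_{j-1},\beta_j]$.

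By Lemma 1, each $\operatorname{rank}Z_u$ is lower semicontinuous in $\beta$. If $r=\sum_u\operatorname{rank}Z_u$ were constant on such an interval, then $\operatorname{rank}Z_\star$ would also be upper semicontinuous there, and hence constant. So $r$ changes on each of the $K$ intervals. Since $D(\beta)$ is monotone, the source has at least $K$ transitions.

To reach dimension exactly $p$, append independent white components with variance $1/2$ and weight $1$. For $\beta\le2$ they satisfy (3) with $\Pi=\Lambda=1/2$ and $\Omega=2-\beta$, so they are inactive. ∎

## Appendix B: Proof of Theorem 3

Let $C\succ0$ be an $n\times n$ matrix with unit diagonal, and let $\xi_1,\dots,\xi_n$ be the rows of its lower triangular Cholesky factor. Take $U_u=\operatorname{span}(\xi_u)$, $Q_u=q_uI$ and $X_u=z_u\xi_u\xi_u^\top$. Up to a constant, (4) becomes
$$\min_{z\ge0}\ \tfrac12z^\top(C\circ C)z+(q-\tau\mathbf 1)^\top z.$$
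Since $C\circ C\succ0$, the minimizer $z(\tau)$ is unique and continuous in all the data. It is characterized by
$$y=(C\circ C)z+q-\tau\mathbf 1\ge0,\qquad z\ge0,\qquad y^\top z=0.$$
A probe $u$ is on when $z_u>0$ and off when $y_u>0$.

We construct, by induction on $k$, instances with $n=3k+1$ and the following property:

> There is an affine function $h(\tau)=h_1\tau+h_0$ such that $g=z_n-h$ takes nonzero values of alternating sign at $2^{k+1}+1$ increasing positive points.

For $k=0$ take $C=1$ and $q=1$, so that $z_1=(\tau-1)^+$. Use $h=\tau/2-3/8$ and the points $1/2,1,3/2$.

For the inductive step, let $\epsilon>0$ be small, $\kappa=1/(2-\epsilon h_1)$ and $\mu=5\kappa/4$. Append to $C$ the diagonal block
$$\begin{pmatrix}1&\sqrt\mu&1/2\\\sqrt\mu&1&\sqrt\mu\\1/2&\sqrt\mu&1\end{pmatrix},$$
coupled to the old matrix only by $C_{n,n+1}=C_{n+1,n}=\sqrt\epsilon$. Append $(0,\kappa\epsilon h_0,0)$ to $q$.

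At $\epsilon=0$ we have $\mu=5/8$. The new block is then positive definite, and the new variables equal $(4\tau/5,0,4\tau/5)$ for $\tau>0$.

As test points, take the old points together with one zero of $g$ between each consecutive pair. For small $\epsilon$, the enlarged $C$ is positive definite and $z_{n+1},z_{n+3}>0$ at all test points. At these points, therefore,
$$\begin{aligned}
0&=z_{n+1}+\mu z_{n+2}+\tfrac14z_{n+3}+\epsilon z_n-\tau,\\
0&=\tfrac14z_{n+1}+\mu z_{n+2}+z_{n+3}-\tau,\\
y_{n+2}&=\mu(z_{n+1}+z_{n+3})+z_{n+2}+\kappa\epsilon h_0-\tau.
\end{aligned}$$
Adding the first two equations and using $2\kappa-1=\kappa\epsilon h_1$ gives
$$y_{n+2}=(1-2\kappa\mu)z_{n+2}-\kappa\epsilon\,(z_n-h).$$
As $\epsilon\to0$, we have $1-2\kappa\mu\to3/8$ and $z_n-h\to g$. By complementarity,
$$z_{n+2}/\epsilon\to\tfrac43g^+,\qquad y_{n+2}/\epsilon\to\tfrac12g^-.$$
So the probe $n+2$ switches $2^{k+1}$ times.

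Eliminating $z_{n+1}$ from the first two equations gives
$$15z_{n+3}=12\tau+4\epsilon z_n-12\mu z_{n+2}=12\tau+4\epsilon h-\epsilon\big(6g^++4g^-+o(1)\big).$$
Let $c>0$ be the least value of $|g|$ at the old points, and put $\tilde h=(12\tau+4\epsilon h-2\epsilon c)/15$. For small $\epsilon$, the function $z_{n+3}-\tilde h$ is negative at the old points and positive at the chosen zeros of $g$. It thus alternates at $2^{k+2}+1$ points, which completes the induction.

For $k\ge1$, the $k$th instance switches $2^k$ times. It remains to bound its size. A row of a Cholesky factor vanishes to the left of the first nonzero entry in the same row of $C$. Hence $\mathcal X_1$ has dimension one, and the three spaces $\mathcal X_u$ of each stage have dimensions at most $2,2,3$. The size is at most $7k+1$, and Theorem 2 gives the claim for $p\ge8$. For $p\le7$, a white source has a transition. ∎

## Appendix C: Proof of Lemma 2

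*Step 1: the subspaces.* Write $\mathbb R^N$ as the sum of two copies of $\mathbb R^k\otimes\mathbb R^n$. For $S\in\mathbb S^N$, view its upper right quarter as a $k\times k$ array of $n\times n$ blocks. Let $\Gamma(S)$ be the sum of the diagonal blocks of that array.

Write $\mathcal L_u(X)=\sum_{\alpha=1}^kL_{u\alpha}XR_{u\alpha}^\top$, using the spare term to make $L_{uk}$ injective and $R_{uk}=0$. Stack $L_{u1},\dots,L_{uk},R_{u1},\dots,R_{uk}$ into a matrix $\Xi_u$. It is injective, and
$$\Gamma(\Xi_uX\Xi_u^\top)=\mathcal L_u(X).$$

Define $k^2+1$ subspaces $E_\omega$ as follows. Two of them are the two copies of $\mathbb R^k\otimes\mathbb R^n$. The others are $(a\otimes\mathbb R^n)\oplus(b\otimes\mathbb R^n)$, where $(a,b)$ is either $(e_\alpha,e_{\alpha'})$ with $\alpha\ne\alpha'$, or $(e_1+e_\alpha,e_1-e_\alpha)$ with $\alpha\ge2$.

For such a pair, the upper right quarters of the elements of $\mathbb S(E_\omega)$ are exactly the matrices $ab^\top\otimes H$ with $H\in\mathbb R^{n\times n}$. The matrices $ab^\top$ form a basis of the traceless $k\times k$ matrices. Consequently,
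$$\sum_\omega\mathbb S(E_\omega)=\ker\Gamma.\tag{7}$$
The map $\Gamma$ is onto and $\Gamma(I)=0$. So there are $P_0\in\mathbb S^N$ and $P\succ0$ with $\Gamma(P_0)=C_0$ and $\Gamma(P)=C_1$.

*Step 2: a penalty.* For $\delta>0$, minimize
$$\Phi_\tau=\frac12\Big\|P^{-1/2}\Big(\sum_u\Xi_uX_u\Xi_u^\top+\sum_\omega S_\omega-P_0-\tau P\Big)P^{-1/2}\Big\|^2+\delta\sum_u\operatorname{tr}X_u$$
over $X_u\succeq0$ and $S_\omega\in\mathbb S(E_\omega)$. By (7), minimizing first over the $S_\omega$ leaves
$$\frac12\Big\|\sum_u\mathcal L_u(X_u)-C_0-\tau C_1\Big\|_*^2+\delta\sum_u\operatorname{tr}X_u,$$
where $\|\cdot\|_*$ is a fixed quotient norm. In particular, minimizers exist.

Let $m_j$ be the optimal value of (5) at $\tau_j$. Every minimizer of $\Phi_{\tau_j}$ has $\sum_u\operatorname{tr}X_u\le m_j$ and squared residual at most $2\delta m_j$. As $\delta\to0$, its $X$-part can therefore accumulate only at minimizers of (5). Fix $\delta$ so small that every minimizer of $\Phi_{\tau_j}$ has $X_1>0$ for even $j$ and $X_2>0$ for odd $j$.

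At a minimizer, the derivative of the quadratic term vanishes along $\ker\Gamma$. Since $\mathcal L_2=-\mathcal L_1$, the matrix $\Xi_1\Xi_1^\top+\Xi_2\Xi_2^\top$ lies in $\ker\Gamma$. Therefore
$$\frac{\partial\Phi_\tau}{\partial X_1}+\frac{\partial\Phi_\tau}{\partial X_2}=2\delta.$$
For odd $j$ the second derivative in this sum is zero, because $X_2>0$. The first is then positive.

*Step 3: the form of Problem 2.* Impose $S_\omega\succeq-\kappa P_{E_\omega}$, with $\kappa$ so large that at least one minimizer survives at each $\tau_j$. Every minimizer of the restricted problem at $\tau_j$ is then a minimizer of the unrestricted one.

Take as new variables the matrices
$$P^{-1/2}\Xi_uX_u\Xi_u^\top P^{-1/2}\qquad\text{and}\qquad P^{-1/2}(S_\omega+\kappa P_{E_\omega})P^{-1/2}.$$
There are $k^2+5$ of them, and each ranges over a cone $\mathbb S_+(U)$. By injectivity of $\Xi_u$, the trace of $X_u$ is a linear function of the corresponding new variable.

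The matrix inside the norm in $\Phi_\tau$ is the sum of the new variables, minus $\tau I$, minus a constant matrix. Expanding the square gives (4), up to a term that depends only on $\tau$, with matrices $Q_u$ independent of $\tau$. With the first variable as the probe, Step 2 shows that the probe is on for even $j$ and off for odd $j$. ∎

## Appendix D: Proof of Lemma 3

*Step 1: positions.* Let $\mathcal C=\{1,\dots,M\}^s$, $\mathcal I=\{1-M,\dots,2M\}^s$ and $\nu=|\mathcal I|=(3M)^s$. The squared norm takes at most $sM^2$ values on $\mathcal C$. So for some $\rho>0$, the set $\mathcal D=\{d\in\mathcal C:|d|^2=\rho\}$ has at least $M^{s-2}/s$ elements.

Put $\ell=|\mathcal C||\mathcal D|\ge M^{2s-2}/s$. List the pairs in $\mathcal C\times\mathcal D$ as $(c_t,d_t)$, $0\le t<\ell$, by taking the elements of $\mathcal D$ in a fixed order and, for each, running through $\mathcal C$ lexicographically. Put $i_t^\pm=c_t\pm d_t\in\mathcal I$. The positions $(i_t^\pm,c_t)$ are all distinct, and so are the pairs $(i_t^\pm,i_t^\mp)$.

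Call $F\in\mathbb R^{\mathcal I\times\mathcal C}$ *spherical* if $F_{ic}=0$ whenever $|i-c|^2\ne\rho$. Suppose $F$ and $F'$ are spherical and $|i-j|^2=4\rho$. The only point at distance $\sqrt\rho$ from both $i$ and $j$ is their midpoint. Hence
$$(FF'^\top)_{ij}=\begin{cases}F_{ic}F'_{jc}&\text{if }c=(i+j)/2\in\mathcal C,\\0&\text{otherwise.}\end{cases}\tag{8}$$

Let $J$ be the spherical matrix with ones at the positions $(i_t^\pm,c_t)$ and zeros elsewhere. Let $E_t\in\mathbb R^{\mathcal I\times\mathcal I}$ have ones at $(i_t^+,i_t^-)$ and $(i_t^-,i_t^+)$ and zeros elsewhere.

*Step 2: a shift of small length.* Define a linear map $\sigma$ on $\mathbb R^{\mathcal I\times\mathcal C}$ column by column.

- If $c$ has lexicographic successor $c'$, put $\sigma(F)_{ic}=F_{i+c'-c,\,c'}$. This is read as zero if the row index leaves $\mathcal I$.
- If $c$ is the last element of $\mathcal C$, put $\sigma(F)_{c\pm d,\,c}=F_{\mathbf 1\pm d',\,\mathbf 1}$ for each $d\in\mathcal D$ that has a successor $d'$. The other entries of this column are zero.

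The difference $c'-c$ takes $s$ values. Each value contributes one term of the form $LFR^\top$, and the last column contributes one more. So $\sigma$ has length at most $s+1$. It also maps spherical matrices to spherical matrices. For spherical $F$, (8) gives
$$(\sigma(F)J^\top)_{i_t^\pm,\,i_t^\mp}=F_{i_{t+1}^\pm,\,c_{t+1}}\qquad(0\le t\le\ell-2).\tag{9}$$
At all other pairs with $|i-j|^2=4\rho$, the matrix $\sigma(F)J^\top$ vanishes.

*Step 3: the program.* Define
$$(H_1)_{ic}=|i-c|^2-\rho,\qquad(H_2)_{ij}=|i-j|^2-4\rho.$$
Expanding the squares shows that both matrices have rank at most $s+2$. Put $a_0=1/32$ and $a_{t+1}=a_t^2/2$, so that $\sum_ta_t\le1/16$.

Three block equations prescribe the identity blocks in
$$X_3=\begin{pmatrix}I&F^\top\\F&Y\end{pmatrix},\qquad X_4=\begin{pmatrix}I&G^\top\\G&I\end{pmatrix},$$
where $F\in\mathbb R^{\mathcal I\times\mathcal C}$ and $Y,G\in\mathbb R^{\mathcal I\times\mathcal I}$. With a constant $\kappa>0$ chosen in Step 4, the other three equations are
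$$H_1\circ F=0,\qquad\big(F_{i_0^+,c_0},\,F_{i_0^-,c_0}\big)^\top=a_0\tau\mathbf 1,\tag{10}$$
$$Y-\sigma(F)J^\top-4(X_1-X_2)E_{\ell-1}-\kappa H_2\circ G=\sum_{t=0}^{\ell-1}a_{t+1}E_t.\tag{11}$$

Each of the six equations has at most $\nu$ rows and columns. Placing them along a block diagonal gives a program (5) with $n=6\nu$. The lengths are at most:

- $1+(s+2)+1+(s+2)=2s+6$ for $X_3$;
- $2+(s+2)=s+4$ for $X_4$;
- $2$ for each of $X_1$ and $X_2$.

*Step 4: a feasible point.* Let $\tau=\cos\theta$ and $x_t^*=a_t\cos(2^t\theta)$ for $0\le t\le\ell$. Then
$$x^*_{t+1}=(x_t^*)^2-a_{t+1}.$$
Let $F^*$ have the entry $x_t^*$ at both positions $(i_t^\pm,c_t)$, for $t<\ell$, and zeros elsewhere. Put $Y^*=F^*F^{*\top}$, $X_1^*=(x_\ell^*)^+/4$ and $X_2^*=(x_\ell^*)^-/4$.

Then $X_3^*\succeq0$ and (10) holds. By (8) and (9), equation (11) holds at every entry where $H_2$ vanishes. At the other entries we solve it for $G^*$, and we set the remaining entries of $G^*$ to zero. Choose $\kappa$ so large that $\|G^*\|\le1$ for all $\theta$. Then $X_4^*\succeq0$, so $X^*$ is feasible.

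*Step 5: optimality.* For any feasible point, put $\Delta=Y-FF^\top$ and $\vartheta=\operatorname{tr}\Delta$. Since $X_3\succeq0$, we have $\Delta\succeq0$. Its off-diagonal entries are therefore at most $\vartheta/2$ in absolute value.

By (10), $F$ is spherical. By (9)–(11) and the symmetry of $Y$, the two entries $F_{i_t^\pm,c_t}$ have a common value $x_t$. Put $x_\ell=4(X_1-X_2)$. Then (8)–(11) give
$$x_0=x_0^*,\qquad x_{t+1}=x_t^2-a_{t+1}+\Delta_{i_t^+,i_t^-}\quad(0\le t<\ell).$$

Suppose $\vartheta\le1/4$. If $|x_t-x_t^*|\le\vartheta$, then $|x_t+x_t^*|\le1/2$, and so $|x_{t+1}-x^*_{t+1}|\le\vartheta/2+\vartheta/2$. By induction,
$$|x_t-x_t^*|\le\vartheta\qquad(0\le t\le\ell).\tag{12}$$

Up to a constant, the objective of (5) equals $X_1+X_2+\|F\|^2+\vartheta$. By (12),
$$X_1+X_2\ge\frac{|x_\ell|}4\ge X_1^*+X_2^*-\frac\vartheta4,$$
$$\|F\|^2\ge2\sum_{t<\ell}x_t^2\ge\|F^*\|^2-4\vartheta\sum_ta_t\ge\|F^*\|^2-\frac\vartheta4.$$
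Thus, whenever $\vartheta\le1/4$, the objective exceeds its value at $X^*$ by at least $\vartheta/2$. The quantity $\vartheta$ is continuous and vanishes at $X^*$. So $X^*$ is a local minimizer, and by convexity a global one.

Let $X$ be any minimizer. The segment from $X^*$ to $X$ consists of minimizers. Its points near $X^*$ must have $\vartheta=0$, and so $x_\ell=x_\ell^*$ there by (12). Since $x_\ell$ is affine along the segment, the same equality holds at $X$. Hence every minimizer satisfies
$$4(X_1-X_2)=a_\ell\cos(2^\ell\theta).$$
At the increasing points $\tau_j=-\cos(j\pi/2^\ell)$, $0\le j\le2^\ell$, the right side equals $(-1)^ja_\ell$. The program therefore alternates $2^\ell$ times. ∎
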